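\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bc}{\mathbf c}
\newcommand{\bs}{\mathbf s}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Accurate inner solves can make the stiffness-based Braess--Sarazin two-grid method diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiffness-based Braess--Sarazin relaxation for elliptic distributed control solves a Schur complement system in every step. We ask how accurately this should be done, and study the two-grid method with bilinear elements on the unit square. For the known optimal parameters and a fixed regularization parameter $\beta\le1$, a relative inner error $\eps=o(h^2)$ gives, as $h\to0$, a convergence factor of at most $3^{-\nu}$ with $\nu\le4$ smoothing steps. The scale $h^2$ is sharp: for every fixed $\nu$, a solver with the same small error $\eps$ on all modes gives a spectral radius that grows like $\sqrt\eps\,\beta^{1/4}/h$. Growth like $1/h$ also results from a large fixed number of cycles of a mesh-independent symmetric geometric multigrid solver with Jacobi smoothing, one Jacobi weight excepted. In contrast, inner Galerkin $V$-cycles with bilinear interpolation and convergent Jacobi smoothing, whose own contraction number tends to one, give a two-grid method that converges uniformly in $h$ and $\beta$ once $\nu$ exceeds a fixed number.
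\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega=(0,1)^2$ and $\beta>0$. We study the control problem \cite{RDW}
\begin{equation}\label{eq:problem}
\min_{u,f}\ \tfrac12\|u-\hat u\|^2_{L^2(\Omega)}+\beta\|f\|^2_{L^2(\Omega)}
\quad\text{subject to}\quad -\Delta u=f\ \text{in }\Omega,\quad u=0\ \text{on }\partial\Omega .
\end{equation}
Multigrid methods for its discrete optimality system that are provably robust in $\beta$ can be found in \cite{BLS,SSZ}. He \cite{He} proposed a Braess--Sarazin relaxation (BSR) \cite{BS} in which the five-point Laplacian stands in for the inverse of the mass matrix. Local Fourier analysis (LFA) gives it the smoothing factor $\frac13$ when the Schur complement system inside the relaxation is solved exactly. The practical version in \cite{He} uses three inner $V(2,2)$-cycles instead, and is supported by experiments only. A related finite difference scheme, with two inner conjugate gradient steps, is studied in \cite{HeLiu}.

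Existing theory suggests that inner accuracy is a minor matter. The inner--outer iteration itself goes back to \cite{BWY}. Zulehner \cite{Z} showed that the smoothing property of BSR does not require exact solves, and \cite{SZ} proves it for symmetric inner solvers under two one-sided matrix inequalities; see also \cite[Theorem 8]{JRWZ}. Two-grid convergence also needs an approximation property in a matching norm. Here that norm involves the inverse Laplacian, which is not spectrally equivalent to the mass matrix, and we know of no convergence theorem for the inexact scheme of \cite{He}.

In this work, we ask whether a better inner solver gives a better two-grid method. It does not. Let $\eps$ be the relative error of a linear inner solver in the energy norm, and let $\rho_h$ be the two-grid spectral radius with $\nu$ smoothing steps. For fixed $\beta\le1$ and the relaxation parameters of \cite{He}, we find three regimes as $h\to0$.
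\begin{enumerate}
\item \emph{Nearly exact solvers succeed.} If $\eps=o(h^2)$, then $\limsup\rho_h\le3^{-\min(\nu,4)}$ (Theorem \ref{thm:upper}).
\item \emph{Good solvers can fail.} For a solver with the same small error $\eps$ on every mode, $1+\rho_h$ has exact order $1+\sqrt\eps\,\beta^{1/4}/h$, for each fixed $\nu$ (Theorem \ref{thm:scalar}). Likewise, $\rho_h$ has order $1/h$ for a large fixed number of cycles of a mesh-independent symmetric Galerkin multigrid solver, with geometric interpolation and Jacobi weight different from $\frac7{12}$ (Corollary \ref{cor:mg}).
\item \emph{Poor solvers can succeed.} Inner Galerkin $V$-cycles with bilinear interpolation and convergent Jacobi smoothing have $\eps=1-O(h^3)$. Yet they give $\rho_h=O(\nu^{-1/12})$, uniformly in $h$ and in all $\beta>0$ (Theorem \ref{thm:V}).
\end{enumerate}

Informally, the cause is that the Schur complement has order six, so that bilinear transfers violate the order rule of \cite{Hemker} for it. Coarse-grid correction turns an oscillatory state error into a smooth one. An accurate inner solve converts this into a multiplier error larger by a factor $h^{-2}$. The next coarse-grid correction makes that error oscillatory, and the inner error returns a fraction $\eps$ of it to the state. The loop is broken if the inner solver is almost exact, or if it almost ignores smooth components.

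Section \ref{sec:relax} describes the method and Section \ref{sec:analysis} contains the analysis. Section \ref{sec:values} evaluates the asymptotic formula, and Section \ref{sec:concl} concludes.

\section{Discretization and relaxation}\label{sec:relax}

Let $h=2^{-L}\le\frac18$, and let $V_h\subset H^1_0(\Omega)$ be the $Q_1$ space on the uniform grid, with stiffness matrix $K$ and mass matrix $M$. We identify functions with their nodal vectors. With $x=(f,u)$, multiplier $y$ and $z=(x,y)$, the discrete optimality system for \eqref{eq:problem} has the matrix
\[
\mathcal L=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad A=\diag(2\beta M,M),\qquad B=(-M\ \ K).
\]
Let $A_{fd}$ be the five-point Laplacian, including the factor $h^{-2}$, and put
\[
C=\alpha\diag(2\beta A_{fd}^{-1},A_{fd}^{-1}),\qquad
S=BC^{-1}B^T=\alpha^{-1}\Big(\tfrac1{2\beta}MA_{fd}M+KA_{fd}K\Big).
\]
Given the residual $(r_x,r_y)$, stiffness-based BSR adds $\omega(\delta x,\delta y)$ to the iterate, where
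\begin{equation}\label{eq:step}
\delta y=\hat S^{-1}(BC^{-1}r_x-r_y),\qquad \delta x=C^{-1}(r_x-B^T\delta y).
\end{equation}
The matrix $\hat S^{-1}$ represents a linear inner solver started from zero. Its error operator and relative error are
\[
F=I-\hat S^{-1}S,\qquad \eps=\|F\|_S<1 .
\]
The error propagation of the relaxation is
\[
\mathcal S=I-\omega\mathcal T,\qquad \mathcal T=\mathcal K^{-1}\mathcal L,\qquad
\mathcal K=\begin{pmatrix}C&B^T\\B&S-\hat S\end{pmatrix}.
\]
Throughout, we assume that
\begin{equation}\label{eq:param}
\alpha>0,\qquad 0<\omega<2-\frac8{9\alpha}.
\end{equation}
This includes the choices $(\alpha,\omega)=(1,\frac34)$ and $(\frac32,\frac98)$ of \cite{He}.

With bilinear interpolation $P$ for all three unknowns, the coarse-grid correction is the projection $\mathcal C=I-P(P^T\mathcal LP)^{-1}P^T\mathcal L$. We study
\[
\rho_h=\rho(\mathcal S^{\nu_2}\mathcal C\mathcal S^{\nu_1})=\rho(\mathcal C\,q(\mathcal T)),\qquad
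q(\xi)=(1-\omega\xi)^\nu,\quad \nu=\nu_1+\nu_2\ge1 .
\]
Note that $q'(1)\ne0$ exactly when $\omega\ne1$ or $\nu=1$.

\section{Two-grid analysis}\label{sec:analysis}

We write $(\cdot,\cdot)$, $\|\cdot\|$ and $^*$ for the $L^2$ inner product, norm and adjoint, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$, $\omega$ and $\nu$. Since we use sine modes, all statements concern the actual Dirichlet problem.

\subsection{Fourier representation of relaxation and coarse-grid correction}

Define
\[
\gamma=\sqrt{2\beta},\quad \mu=\gamma/h^2,\quad \kappa=\sqrt\mu,\qquad
\Lambda=h^2M^{-1}K,\quad G=\alpha^{-1}A_{fd}M,\quad R=(I+\mu^2\Lambda^2)^{1/2}.
\]
These operators are self-adjoint and diagonal in the sine basis. At the frequency $\theta=\pi hk\in(0,\pi)^2$, $k\in\mathbb N^2$, the eigenvalues of $\Lambda$ and $G$ are
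\[
\lambda=\sum_{i=1}^2\frac{6(1-\cos\theta_i)}{2+\cos\theta_i},\qquad
g=\frac{2\sigma}{9\alpha},\qquad \sigma=(2-\cos\theta_1-\cos\theta_2)(2+\cos\theta_1)(2+\cos\theta_2).
\]
Both $\lambda$ and $g$ are $\asymp|\theta|^2$. The arithmetic--geometric mean inequality gives $\sigma\le8$, and $\sigma\ge4$ when $\max_i\theta_i\ge\pi/2$ \cite{GH}.

We replace $(f,u,y)$ by the coordinates
\begin{equation}\label{eq:coords}
a=R^{-1}(\mu\Lambda\gamma f+u),\qquad e=R^{-1}(\mu\Lambda u-\gamma f),\qquad \eta=\gamma^{-1}Ry .
\end{equation}
The map $(\gamma f,u)\mapsto(a,e)$ is orthogonal, and
\begin{gather*}
\tilde z^T\mathcal Lz=(a,\tilde a)+(e+\eta,\tilde e)+(e,\tilde\eta),\\
x^TCx=(G^{-1}a,a)+(G^{-1}e,e),\qquad y^TSy=(G\eta,\eta).
\end{gather*}
In the coordinate $\eta$ we write $F=I-NG$. By \eqref{eq:step}, the vector $\mathcal Tz$ has components
\begin{equation}\label{eq:T}
\delta a=Ga,\qquad \delta\eta=N\big(G(e+\eta)-e\big),\qquad \delta e=G(e+\eta-\delta\eta).
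\end{equation}

Let $Q$ be the $L^2$ projection onto $V_{2h}$, and $\Lambda_c=Q\Lambda|_{V_{2h}}$. Define $R_c$ and coarse coordinates as above, with $\Lambda_c$ in place of $\Lambda$. Interpolation maps $(a_c,e_c,\eta_c)$ to $(\bc a_c-\bs e_c,\ \bs a_c+\bc e_c,\ \br\eta_c)$, where
\[
\bc=R^{-1}(I+\mu^2\Lambda\Lambda_c)R_c^{-1},\qquad \bs=\mu R^{-1}(\Lambda-\Lambda_c)R_c^{-1},\qquad \br=RR_c^{-1}.
\]
The coarse equations read
\[
a_c=\bc^*a+\bs^*(e+\eta),\qquad e_c+\eta_c=-\bs^*a+\bc^*(e+\eta),\qquad e_c=\br^*e .
\]
Hence, in the coordinates \eqref{eq:coords},
\begin{equation}\label{eq:C}
\mathcal C=\begin{pmatrix}
I-\bc\bc^*&\bs\br^*-\bc\bs^*&-\bc\bs^*\\
-\bs\bc^*&I-\bc\br^*-\bs\bs^*&-\bs\bs^*\\
\br\bs^*&\br(\br-\bc)^*&I-\br\bc^*
\end{pmatrix}.
\end{equation}

For $\theta\in(0,\pi/2)^2$, the \emph{harmonic space} is spanned by the normalized sine modes $\be_0,\dots,\be_3$ with frequencies $\theta$, $(\pi-\theta_1,\theta_2)$, $(\theta_1,\pi-\theta_2)$ and $(\pi-\theta_1,\pi-\theta_2)$. A subscript $j$ denotes the eigenvalue or component belonging to $\be_j$. The normalized coarse sine mode of the same wave number is $\sum w_j\be_j$, where
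\begin{equation}\label{eq:w}
(w_1^2,w_2^2,w_3^2)=w_0^2\,(\chi_1,\chi_2,\chi_1\chi_2),\qquad
\chi_i=\frac{(1-\cos\theta_i)^2(2-\cos\theta_i)}{(1+\cos\theta_i)^2(2+\cos\theta_i)} .
\end{equation}
It is an eigenfunction of $\Lambda_c$ with eigenvalue $\lambda_c=\sum w_j^2\lambda_j$. Its images under $\bc$, $\bs$ and $\br$ have components
\[
c_j=w_j\frac{1+\mu^2\lambda_j\lambda_c}{R_jR_c},\qquad
s_j=w_j\frac{\mu(\lambda_j-\lambda_c)}{R_jR_c},\qquad r_j=w_j\frac{R_j}{R_c}.
\]
The remaining modes have some $\theta_i=\pi/2$ and are orthogonal to $V_{2h}$.

\begin{lemma}\label{lem:fourier}
The following hold for all $\mu>0$.
\begin{enumerate}
\item[(i)] The operators $\bc$, $\bs$, $\br$ and $R\bs$ are $O(1)$. Moreover, $G^{-1/2}\bs=O(\kappa^{-1})$ and $\bc\bc^*=Q+O(\kappa^{-1})$.
\item[(ii)] Let $U=G^{-1/2}\bc\br^*G^{1/2}$. On the harmonic space with $t=|\theta|$, we have $U=\be_0\bv^*+O(1)$, where $\bv=\sum_{j\ge1}v_j\be_j$, $v_j=c_0(g_j/g_0)^{1/2}r_j$, and
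\[
\|\bv\|\asymp\frac{t(1+\mu)}{1+\mu t^2}\lesssim\min(t^{-1},1+\kappa).
\]
\item[(iii)] If $v\perp V_{2h}$, then $\|\Lambda^{-1}v\|\lesssim\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, we may take $w_0\asymp1$, and $|w_1|+|w_2|+|w_3|\asymp t^2$. This gives (iii), and also $0\le\lambda_c-\lambda_0\lesssim t^4$. Therefore $R_c\asymp R_0\asymp1+\mu t^2$, while $R_j\asymp1+\mu$ for $j\ge1$. It follows that $|r_j|\lesssim1$ and $c_0\asymp1$.

For every $j$ we have $|w_j(\lambda_j-\lambda_c)|\lesssim t^2\lambda_j$. Thus $R_j|s_j|\lesssim1$ and $|s_j|\lesssim t^2/(1+\mu t^2)\le t/\kappa$. Since $c_j^2+s_j^2=w_j^2$ and $c_jw_j\ge0$, we have $|c_j-w_j|\le|s_j|$. This proves (i). For (ii), the components $j\ge1$ of $G^{-1/2}\bc$ are $O(1)$, and so is $c_0r_0$. The remaining part of $U$ is $\be_0\bv^*$.
\end{proof}

\subsection{Accurate inner solvers}

In this subsection $\kappa=(2\beta)^{1/4}/h\ge1$. The operator $\tilde F=I-G^{1/2}NG^{1/2}$ has norm $\eps$. Factor it as $\tilde F=F_1F_2$ with $\|F_i\|\le\sqrt\eps$. If $\hat S=\hat S^T\ge S$, we take $F_1=F_2=\tilde F^{1/2}$. Put $p=q-q(1)$.

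\begin{lemma}\label{lem:reduce}
There are operators
\begin{align}
Z&=q'(1)\begin{pmatrix}0&I\\G-I&0\end{pmatrix}+O(\sqrt\eps),\label{eq:Z}\\
\mathcal M&=\begin{pmatrix}(I-Q)p(G)&0\\0&-\diag(UF_1,F_2U^*)Z\end{pmatrix}+O(\sqrt\eps+\kappa^{-1})\label{eq:M}
\end{align}
such that $\max\{\rho_h,|q(1)|\}=\max\{\rho(q(1)I+\mathcal M),|q(1)|\}$. In particular, $|\rho_h-\rho(\mathcal M)|\le2$.
\end{lemma}

\begin{proof}
Use the coordinates $(a,G^{-1/2}e,G^{1/2}\eta)$. By \eqref{eq:T}, $\mathcal T=\diag(G,I+\mathcal D)$, where
\begin{equation}\label{eq:D}
\mathcal D=\begin{pmatrix}\tilde F(G-I)&\tilde F\\(I-\tilde F)(G-I)&-\tilde F\end{pmatrix}=L_1\mathcal D'L_2,\qquad
\mathcal D'=\begin{pmatrix}F_2(G-I)&I\\(I-\tilde F)(G-I)&-F_1\end{pmatrix},
\end{equation}
with $L_1=\diag(F_1,I)$ and $L_2=\diag(I,F_2)$. Hence
\[
p(I+\mathcal D)=L_1ZL_2,\qquad Z=\sum_{j=1}^\nu\frac{q^{(j)}(1)}{j!}\,\mathcal D'(L_2L_1\mathcal D')^{j-1}.
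\]
Since $L_2L_1=O(\sqrt\eps)$, this gives \eqref{eq:Z}. By \eqref{eq:C} and Lemma \ref{lem:fourier}, in the same coordinates
\[
\mathcal C=\begin{pmatrix}I-Q&0&0\\0&-U+O(1)&0\\0&O(1)&-U^*+O(1)\end{pmatrix}+O(\kappa^{-1}).
\]
Therefore $\mathcal M=\diag(I,L_2)\,\mathcal C\diag(I,L_1)\diag(p(G),Z)$ satisfies \eqref{eq:M}. It has the same nonzero eigenvalues as $\mathcal Cp(\mathcal T)$. Finally, $\mathcal Cq(\mathcal T)$ maps into the range of $\mathcal C$, where it equals $q(1)I+\mathcal Cp(\mathcal T)$, and $|q(1)|<1$.
\end{proof}

The first block of \eqref{eq:M} corresponds to a two-grid method for the mass matrix. We bound it next.

\begin{lemma}\label{lem:mass}
Let $X=I-\frac34A_{fd}M$. Then $(X^4v,v)\le3^{-4}\|v\|^2$ for all $v\perp V_{2h}$.
\end{lemma}

\begin{proof}
The operator $I-81X^4$ has eigenvalues $\psi=1-(3-\sigma/2)^4$, which are nonnegative if $\sigma\ge4$. So only harmonic spaces with $\sigma_0<4$ need attention. There $\sum w_jv_j=0$, and by the Cauchy--Schwarz inequality it suffices to show that
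\begin{equation}\label{eq:secular}
-\psi_0\big(\chi_1/\psi_1+\chi_2/\psi_2+\chi_1\chi_2/\psi_3\big)\le1 .
\end{equation}
Put $n_i=1-\cos\theta_i$ and $n=n_1+n_2<2$. From $4>\sigma_0=n(3-n_1)(3-n_2)\ge3n(3-n)$ we get $n<0.55$ and $\sigma_0\ge7n$. Then $\chi_i\le n_i^2/3$. Since $(3-\sigma_0/2)^2\sigma_0\le8$,
\[
-\psi_0(\chi_1+\chi_2)\le(3-\sigma_0/2)^4\,\frac{\sigma_0^2}{147}\le\frac{64}{147}.
\]
Next, $\sigma_1=(2-n_1+n_2)(1+n_1)(3-n_2)$ lies between $4.9$ and $(1+n_1)(5-n_1)^2/4<7.68$. Hence $\psi_1\ge\frac12$, and likewise $\psi_2\ge\frac12$. Also $\sigma_3=(4-n)(1+n_1)(1+n_2)\in[4+2n,6]$, so that $\psi_3\ge n$ and $\chi_1\chi_2/\psi_3\le(\chi_1+\chi_2)n/12$. The left side of \eqref{eq:secular} is thus at most $2.05\cdot64/147<1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$. For every linear inner solver with $\eps<1$, we have $\rho_h\lesssim1+\sqrt\eps\,\kappa$. If moreover $\omega/\alpha=\frac34$ and $|1-\omega|\le\frac13$, then
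\[
\rho_h\le3^{-\min(\nu,4)}+O(\delta+\sqrt\delta),\qquad \delta=\sqrt\eps\,\kappa+\kappa^{-1}.
\]
\end{theorem}

\begin{proof}
Since $\|U\|\lesssim\kappa$, we have $\mathcal M=\diag((I-Q)p(G),0)+O(\delta)$, which gives the first claim. Apply the similarity that rescales the $V_{2h}$ component of $a$ by $\min(1,\sqrt\delta)$, in the direction that shrinks the block $(I-Q)p(G)Q$. Up to $O(\delta+\sqrt\delta)$, it turns $q(1)I+\mathcal M$ into a self-adjoint operator with diagonal blocks $(I-Q)X^\nu|_{V_{2h}^\perp}$ and $q(1)I$. For a unit vector $v\perp V_{2h}$, Jensen's inequality and $\|X\|\le1$ give $|(X^\nu v,v)|\le(X^4v,v)^{\min(\nu,4)/4}$. Lemma \ref{lem:mass} and $|q(1)|\le3^{-\nu}$ complete the proof.
\end{proof}

We now show that the term $\sqrt\eps\,\kappa$ is really present. Let $d(g)$ be the divided difference of $q$ at the two roots of
\begin{equation}\label{eq:roots}
\xi^2-(2-2\eps+\eps g)\xi+1-\eps=0 .
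\end{equation}
It is a polynomial in $g$ and $\eps$, and it equals $-\omega$ when $\nu=1$.

\begin{theorem}\label{thm:scalar}
Let $\hat S^{-1}=(1-\eps)S^{-1}$ with $0<\eps<1$.
\begin{enumerate}
\item[(i)] If $q'(1)\ne0$, there is $\eps_0=\eps_0(\alpha,\omega,\nu)>0$ such that $1+\rho_h\asymp1+\sqrt\eps\,\kappa$ whenever $\eps\le\eps_0$, $\beta\le1$ and $\kappa\ge1$.
\item[(ii)] For fixed $\beta$ and $\eps$,
\[
\lim_{h\to0}h\rho_h=\Gamma\sqrt{\eps(1-\eps)\,\big|d(0)\,d(\tfrac4{3\alpha})\big|},\qquad
\Gamma^2=\max_{k\in\mathbb N^2}\frac{8\pi^2\beta\,(k_1^4+k_2^4)}{|k|^2(1+2\pi^4\beta|k|^4)} .
\]
For every $\nu$ and all parameters satisfying \eqref{eq:param}, the limit is positive for all but finitely many $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Now $\mathcal M$ splits into blocks $\mathcal M_\theta$ of order $12$, one for each harmonic space, and bounded blocks for the remaining modes. On each mode, $I+\mathcal D$ is a $2\times2$ matrix with characteristic equation \eqref{eq:roots}. The Cayley--Hamilton theorem therefore gives $Z_{12}=d(G)$ and $Z_{21}=(1-\eps)d(G)(G-I)$. By Lemma \ref{lem:fourier}(ii),
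\[
\mathcal M_\theta=\mathcal N_\theta+O(1),\qquad
\mathcal N_\theta=\diag\big(0,\,-\sqrt\eps\diag(\be_0\bv^*,\bv\be_0^*)Z\big).
\]
The nonzero eigenvalues of $\mathcal N_\theta$ are those of $-\sqrt\eps\diag(\bv^*,\be_0^*)Z\diag(\be_0,\bv)$. This $2\times2$ matrix has zero diagonal, because the blocks of $Z$ are diagonal in the sine basis and $\bv\perp\be_0$. Its eigenvalues are $\pm\zeta$, where
\begin{equation}\label{eq:zeta}
\zeta^2=-\eps(1-\eps)(1-g_0)\,d(g_0)\sum_{j=1}^3d(g_j)v_j^2 .
\end{equation}

(i) The upper bound is Theorem \ref{thm:upper}. For the lower bound we may assume that $\kappa$ is large. At $\eps=0$ we have $d\equiv q'(1)$, so $|d-q'(1)|\le\frac12|q'(1)|$ for small $\eps$. Take $k_1=k_2=\lceil(2\beta)^{-1/4}\rceil$. Then $t\asymp1/\kappa$, $g_0\le\frac12$ and $\|\bv\|\asymp\kappa$. Thus $|\zeta|^2\asymp\eps\kappa^2$, and the claim follows from
\[
12\,\rho(\mathcal M)^2\ge|\tr\mathcal M_\theta^2|\ge2|\zeta|^2-O(1+\sqrt\eps\,\kappa).
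\]

(ii) Fix $k$ and let $h\to0$. Then $c_0\to1$, $\alpha g_0\sim t^2$ and $R_c^2\to1+2\pi^4\beta|k|^4$. For $j=1,2$ we have $\alpha g_j\to\frac43$, $R_j\sim12\mu$ and $w_j^2\sim\theta_j^4/48$, while $v_3\to0$. Hence $h^2\|\bv\|^2$ tends to the expression maximized in $\Gamma^2$. The matrix $h\mathcal M_\theta$ converges, and \eqref{eq:zeta} gives its limiting spectral radius. Since $\|h\mathcal M_\theta\|\lesssim h+1/|k|$, the limit may be exchanged with the maximum over $k$.

Finally, at $\eps=1$ the roots of \eqref{eq:roots} are $0$ and $g$. There $d(0)=-\nu\omega$. For $g=\frac4{3\alpha}$ we have $d(g)=(q(g)-1)/g\ne0$, since \eqref{eq:param} implies $\omega g<2$. So $d(0)d(\frac4{3\alpha})$ is a nonzero polynomial in $\eps$.
\end{proof}

\begin{remark}
For this solver, the eigenvalues of the symbol of $\mathcal S$ are $1-\omega g$ and $1-\omega\xi$, with $\xi$ a root of \eqref{eq:roots}. With $(\alpha,\omega)=(1,\frac34)$ and small $\eps$, the LFA smoothing factor is therefore still exactly $\frac13$, for all $h$ and $\beta$. It gives no warning of the divergence.
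\end{remark}

Practical inner solvers are not diagonal in the sine basis. For them, one test function decides the matter. Let $\varphi\in V_{2h}$ be the interpolant of $\sin\pi x_1\sin\pi x_2$, scaled so that $\|\varphi\|_S=1$.

\begin{theorem}\label{thm:general}
Let $q'(1)\ne0$. There is $\eps_0=\eps_0(\alpha,\omega,\nu)>0$ with the following property. Fix $\beta$, and suppose that the inner solvers satisfy
\[
\hat S=\hat S^T\ge S,\qquad \eps\le\eps_0,\qquad \liminf_{h\to0}\,\langle F\varphi,\varphi\rangle_S>0 .
\]
Then $0<\liminf_{h\to0}h\rho_h\le\limsup_{h\to0}h\rho_h<\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:upper}. Put $Y=U\tilde F^{1/2}$. Since $U^*G=G^{1/2}\br\bc^*G^{1/2}=O(1)$, Lemma \ref{lem:reduce} gives
\[
\mathcal M=\mathcal M_0+\diag(0,Y,Y^*)\,O(\sqrt\eps)+O(1),\qquad
\mathcal M_0=q'(1)\begin{pmatrix}0&0&0\\0&0&-Y\\0&Y^*&0\end{pmatrix}.
\]
For $k=(1,1)$, the vector $U^*\be_0$ has norm of order $1/h$. It is parallel to $G^{1/2}R\varphi$, which up to scaling is the third coordinate of $y=\varphi$. Hence $\|Y^*\be_0\|^2=\|U^*\be_0\|^2\langle F\varphi,\varphi\rangle_S$. So $\|Y\|\gtrsim1/h$, with a constant depending on $\beta$ and on the solvers.

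Let $\|\cdot\|_3$ and $\|\cdot\|_4$ denote Schatten norms. The dimension is $O(h^{-2})$, so
\[
\|\mathcal M-\mathcal M_0\|_4\le O(\sqrt\eps)\|\mathcal M_0\|_4+O(h^{-1/2})\le\tfrac1{10}\|\mathcal M_0\|_4
\]
for a suitable $\eps_0$ and small $h$. As $\mathcal M_0$ is skew-adjoint, $\tr\mathcal M_0^4=\|\mathcal M_0\|_4^4$. H\"older's inequality then gives
\[
|\tr\mathcal M^4|\ge(2-1.1^4)\|\mathcal M_0\|_4^4\gtrsim h^{-4}.
\]
On the other hand, $\|\mathcal M\|_3^3\lesssim h^{-2}+\sum_k(h|k|)^{-3}\lesssim h^{-3}$ by Lemma \ref{lem:fourier}(ii). Weyl's inequality $\sum|\xi_i|^3\le\|\mathcal M\|_3^3$ for the eigenvalues $\xi_i$ \cite{Bhatia} yields $|\tr\mathcal M^4|\le\rho(\mathcal M)\|\mathcal M\|_3^3$. Thus $\rho(\mathcal M)\gtrsim1/h$.
\end{proof}

Consider now a symmetric Galerkin multigrid cycle for $S$, with $\ell\ge1$ Jacobi sweeps before and after the coarse-grid correction. Let $D$ be the diagonal of $S$ and $J=I-\omega_JD^{-1}S$. Let $\Pi$ be the $S$-orthogonal projection onto the first coarse space, and $F'$ the error operator of the coarse solver, which we assume to be self-adjoint and nonnegative. The error operator of the cycle is
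\[
F_{MG}=J^\ell(I-\Pi+F'\Pi)J^\ell .
\]
We call the cycle \emph{geometric} if its interpolation maps each sine mode of the grid $2h$ into the corresponding harmonic space. This holds for every stencil that is symmetric in both directions, applied with odd reflection at the boundary.

\begin{corollary}\label{cor:mg}
Let $q'(1)\ne0$ and fix $\beta$. Take a geometric cycle with fixed $\ell$ and $\omega_J\ne\frac7{12}$ that satisfies $\|F_{MG}\|_S\le\varrho<1$ for all $h$. If the inner solver consists of a fixed number $n_c$ of these cycles, with $\varrho^{n_c}\le\eps_0$, then $\rho_h$ has exact order $1/h$ as $h\to0$.
\end{corollary}

\begin{proof}
All inner products and norms in this proof are those of $S$. We use the harmonic space $k=(1,1)$, and let $\varphi_0$ be the normalized mode $\be_0$. The components of $\varphi$ are proportional to $g_j^{1/2}r_j$, so $\varphi$ lies within $o(1)$ of the span of $\be_1$ and $\be_2$.

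Up to a relative error $O(h^4)$, the matrix $\alpha h^2S$ equals $K(h^2A_{fd})K$. The latter has symbol $64$ at $(\pi,0)$ and $(0,\pi)$. Its diagonal entries equal $112/3$ outside a boundary layer of width $O(h)$, and all of them are at least $(8/3)^3$, because $h^2A_{fd}\ge K$. Consequently,
\[
J\varphi_0=\varphi_0+o(1),\qquad J\varphi=(1-\tfrac{12}7\omega_J)\varphi+o(1).
\]
We have $\langle F_{MG}v,v\rangle\ge\|(I-\Pi)J^\ell v\|^2$ for all $v$. Taking $v=\varphi_0$ gives $\|\Pi\varphi_0\|^2\ge1-\varrho-o(1)$. On the harmonic space, $\Pi$ has rank one, and $\langle\varphi,\varphi_0\rangle=o(1)$. Hence $\|\Pi\varphi\|^2\le\varrho+o(1)$, and
\[
\langle F_{MG}\varphi,\varphi\rangle\ge(1-\varrho)(1-\tfrac{12}7\omega_J)^{2\ell}-o(1).
\]
By Jensen's inequality, $\langle F_{MG}^{n_c}\varphi,\varphi\rangle\ge\langle F_{MG}\varphi,\varphi\rangle^{n_c}$. Theorem \ref{thm:general} applies.
\end{proof}

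\begin{remark}
Such cycles exist. For cubic B-spline interpolation, the ratio of high to low harmonic coefficients is $O(t^4)$, while the eigenvalues of $S$ are $\gtrsim|\theta|^6\lambda_{\max}(S)$. Matching the low coefficient in each harmonic space gives the weak approximation property $\lambda_{\max}(S)\min_{y_c}|y-y_c|^2\lesssim\|y\|_S^2$, where $y_c$ ranges over the coarse space. With $\omega_J\lambda_{\max}(D^{-1}S)$ bounded away from $2$, the inner two-grid cycle therefore converges uniformly \cite{RS}.
\end{remark}

\subsection{Inner $V$-cycles with bilinear interpolation}\label{sec:V}

We now take $n_c\ge1$ inner $V(\ell,\ell)$-cycles, $\ell\ge1$, with bilinear interpolation, Galerkin coarse matrices $S_H$, and an exact solve on the grid $H=\frac14$. The smoother is Jacobi with a fixed weight $\omega_J>0$. With $D_H$ the diagonal of $S_H$, we assume
\begin{equation}\label{eq:jacobi}
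\omega_J\,\lambda_{\max}(D_H^{-1}S_H)\le\bar\omega<2\quad\text{on every grid}.
\end{equation}
All stencils have at most $49$ points, so this holds for small $\omega_J$, independently of $h$ and $\beta$. The paper \cite{He} uses $n_c=3$ and $\ell=2$, without specifying the inner transfers and coarse matrices.

In this subsection $\beta>0$ is arbitrary. Constants may depend on $\alpha,\omega,n_c,\ell,\omega_J,\bar\omega$, but \emph{not} on $\nu$. Put $b=1+\mu$ and $W=bR^{-1}\Lambda$. Since $b\Lambda\lesssim R\lesssim bI$, we have $W=O(1)$.

\begin{lemma}\label{lem:V}
This inner solver satisfies $\hat S=\hat S^T\ge S$ and, for all $\eta,v\in V_h$,
\begin{align}
\|N^{-1/2}\eta\|&\lesssim b\|R^{-1}\eta\|,\label{eq:H1}\\
\|N^{1/2}Wv\|^2&\lesssim\|v\|\,\|\Lambda^{1/2}v\|.\label{eq:H2}
\end{align}
\end{lemma}

\begin{proof}
Let $P_H$ be the inclusion of $V_H$ in $V_h$, and $\Pi_H$ the $S$-orthogonal projection onto $V_H$. Put $T_H=\omega_JP_HD_H^{-1}P_H^TS$. It is $S$-self-adjoint with spectrum in $[0,2)$. The error operator of one cycle is $E^\dagger E$, where $\dagger$ is the $S$-adjoint and
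\[
E=(I-\Pi_{1/4})(I-T_{1/8})^\ell\cdots(I-T_h)^\ell .
\]
Thus $0\le F\le(I-T_h)^2$, which gives $S\le\hat S\lesssim D_h\le\lambda_{\max}(S)I$. In the coordinate $\eta$, the last bound is \eqref{eq:H1}.

For \eqref{eq:H2}, put $r=(bh^2/\gamma)Kv$ and $y=S^{-1}r$. Then
\begin{equation}\label{eq:drop}
\|N^{1/2}Wv\|^2=r^T\hat S^{-1}r\le n_c\big(\|y\|_S^2-\|Ey\|_S^2\big).
\end{equation}
Since $GR^2\gtrsim b^2\Lambda^3$, every $w\in V_h\setminus\{0\}$ satisfies
\begin{equation}\label{eq:K3}
\frac{(r^Tw)^2}{w^TSw}\lesssim h^2\,\frac{(v^TKw)^2}{w^TK^3w}.
\end{equation}

Let $w\in V_H$ with $H\ge2h$. Bilinear functions are harmonic, so $Kw$ is supported on the set $\Sigma_H$ of fine nodes lying on the lines of the grid $H$. In particular, $Kw$ vanishes at all nodes with two odd indices, and every node is within two grid steps of such a node. Hence $w^TK^3w\gtrsim|Kw|^2$. By \eqref{eq:K3} and the one-dimensional discrete trace inequality,
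\begin{equation}\label{eq:coarse}
\|\Pi_Hy\|_S^2\lesssim h^2\sum_{i\in\Sigma_H}v_i^2\lesssim\frac hH\|v\|^2+\frac Hh\|\Lambda^{1/2}v\|^2 .
\end{equation}
For a nodal basis function $\psi$ of $V_H$, we have $\frac83=\psi^TK\psi\lesssim(H/h)^{1/2}|K\psi|$. So $\psi^TK^3\psi\gtrsim h/H$, and this also holds for $H=h$. By finite overlap, $\sum_\psi(v^TK\psi)^2\lesssim v^TKv$. Thus \eqref{eq:K3} gives
\begin{equation}\label{eq:level}
\langle T_Hy,y\rangle_S\lesssim\frac Hh\|\Lambda^{1/2}v\|^2 .
\end{equation}

Fix a grid $H\in[2h,\frac14]$. List the sweeps on the finer grids as $y_i=(I-T^{(i)})y_{i-1}$, with $y_0=y$, and put $\tau_i^2=2\langle T^{(i)}y,y\rangle_S$. Each sweep is a contraction and $\|T^{(i)}y\|_S\le\tau_i$, so $\|y-y_i\|_S\le\sum_{j\le i}\tau_j$. Consequently,
\[
\|y_{i-1}\|_S^2-\|y_i\|_S^2\le2\langle T^{(i)}y_{i-1},y_{i-1}\rangle_S\le4\Big(\sum_{j\le i}\tau_j\Big)^2 .
\]
The remaining factors of $E$ change the vector only by an element of $V_H$. They decrease its squared norm by at most $(\|\Pi_Hy\|_S+\sum_j\tau_j)^2$. The bounds \eqref{eq:level} grow geometrically from grid to grid. Summing, we find that \eqref{eq:drop} is bounded by a constant times the right side of \eqref{eq:coarse}. Since $h^2I\lesssim\Lambda\lesssim I$, we may choose $H/h\asymp\|v\|/\|\Lambda^{1/2}v\|$. This proves \eqref{eq:H2}.
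\end{proof}

Define the norms $|z|_0^2=x^TCx+y^T\hat Sy$ and $|z|_1=\sup_{|\tilde z|_0=1}\tilde z^T\mathcal Lz$. In the coordinates \eqref{eq:coords},
\begin{align*}
|z|_0^2&=\|G^{-1/2}a\|^2+\|G^{-1/2}e\|^2+\|N^{-1/2}\eta\|^2,\\
|z|_1^2&=\|G^{1/2}a\|^2+\|G^{1/2}(e+\eta)\|^2+\|N^{1/2}e\|^2 .
\end{align*}
The next lemma is a damped variant of the smoothing property in \cite{SZ,Z}. We prove it by the usual argument for averaged operators \cite{BC}.

\begin{lemma}\label{lem:smooth}
If $\hat S=\hat S^T\ge S$, then $|\mathcal Tz|_0\asymp|z|_1$ and, for $j\ge0$,
\[
|\mathcal S^jz|_0\lesssim|z|_0,\qquad |\mathcal S^jz|_1\lesssim\min\{|z|_1,\ (j+1)^{-1/2}|z|_0\}.
\]
\end{lemma}

\begin{proof}
The form $\mathcal K$ is bounded in $|\cdot|_0$. By \eqref{eq:step}, $\mathcal K^{-1}$ is bounded from the dual norm to $|\cdot|_0$. This gives the first claim.

Let $\mathcal H=\diag(C,\hat S-S)$, so that $|z|_0^2=\|z\|_{\mathcal H}^2+\|y\|_S^2$. The vector $\delta z=\mathcal Tz$ satisfies
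\[
C\delta x=Ax+B^T(y-\delta y),\qquad (\hat S-S)\delta y=B(\delta x-x).
\]
Using $A\le\frac{16}{9\alpha}C$, we obtain
\[
(z-\delta z)^T\mathcal H\,\delta z=(x-\delta x)^TAx\ge-\tfrac14\delta x^TA\,\delta x\ge-\tfrac4{9\alpha}\|\delta z\|_{\mathcal H}^2 .
\]
Hence
\[
\|\mathcal Sz\|_{\mathcal H}^2\le\|z\|_{\mathcal H}^2-\omega\big(2-\tfrac8{9\alpha}-\omega\big)\|\mathcal Tz\|_{\mathcal H}^2 .
\]
By \eqref{eq:param}, the sequence $\|\mathcal S^jz\|_{\mathcal H}$ is nonincreasing, and the squares of $\|\mathcal S^j\mathcal Tz\|_{\mathcal H}$ have sum $O(\|z\|_{\mathcal H}^2)$. The latter sequence is also nonincreasing, so it is $O((j+1)^{-1/2}\|z\|_{\mathcal H})$.

Finally, $\|y-\delta y\|_S=\|C\delta x-Ax\|_{C^{-1}}\lesssim\|z\|_{\mathcal H}$. The multiplier component of $\mathcal Sz$ therefore has $S$-norm at most $|1-\omega|\|y\|_S+O(\|z\|_{\mathcal H})$, and $|1-\omega|<1$. Applying this recursion to $\mathcal S^jz$ and to $\mathcal S^j\mathcal Tz$ transfers both estimates to $|\cdot|_0$.
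\end{proof}

\begin{theorem}\label{thm:V}
For the inner $V$-cycles of this subsection, under \eqref{eq:param} and \eqref{eq:jacobi},
\[
\rho_h\lesssim\nu^{-1/12}\qquad\text{for all }h,\ \beta>0\text{ and }\nu\ge1 .
\]
The inner solver itself satisfies $1-\eps\lesssim(1+\beta^{-1})h^3$.
\end{theorem}

\begin{proof}
For the last claim, apply \eqref{eq:H2} to the mode $\be_0$ with $k=(1,1)$. It gives
\[
1-\eps\le g_0(N\be_0,\be_0)\lesssim R_0^2b^{-2}h^{-1}\lesssim(1+\beta^{-1})h^3 .
\]

For $z=(a,e,\eta)$ in the range of $\mathcal C$, put
\[
n_1^2=\|a\|^2+\|e+\eta\|^2,\qquad n_2=\|Re\|/b,\qquad z'=(a,0,e+\eta),\qquad z''=(0,e,-e).
\]
Then $z=z'+z''$. Galerkin orthogonality says that the three functions
\[
Re,\qquad R^{-1}\big(\mu\Lambda a-(e+\eta)\big),\qquad R^{-1}\big(a+\mu\Lambda(e+\eta)\big)
\]
are orthogonal to $V_{2h}$. By Lemma \ref{lem:fourier}(iii), we get $\|\Lambda^{-1}a\|+\|\Lambda^{-1}(e+\eta)\|\lesssim n_1$, and $e=Wv$ with $\|v\|\lesssim n_2$. With $bR^{-1}\lesssim\Lambda^{-1}$, the bound \eqref{eq:H1} gives
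\begin{equation}\label{eq:zbounds}
|z'|_0\lesssim n_1,\qquad |z''|_0\lesssim\|\Lambda^{-1}e\|\lesssim b\,n_2 .
\end{equation}

Let $Q_s$ be the spectral projection of $\Lambda$ for $[0,s]$. Put $z^{(0)}=z''$ and $z^{(i)}=(0,Q_{16^{-i}}e,-Q_{4^{-i}}e)$ for $i\ge1$. From \eqref{eq:H1} and \eqref{eq:H2},
\begin{equation}\label{eq:split}
|z''-z^{(i)}|_0\lesssim4^in_2,\qquad |z^{(i)}|_1\lesssim2^{-i}n_2\qquad(i\ge0).
\end{equation}

Consider the symmetric form $\Psi(z,\tilde z)=\tilde z^T\mathcal L\mathcal S^\nu z$. We claim that for $z,\tilde z$ in the range of $\mathcal C$,
\begin{equation}\label{eq:Psi}
|\Psi(z,\tilde z)|\lesssim\nu^{-1/2}n_1\tilde n_1+\nu^{-1/6}(n_1\tilde n_2+n_2\tilde n_1)+\vartheta\,n_2\tilde n_2,
\qquad\vartheta=\min(\nu^{1/3},b^2\nu^{-1/2}).
\end{equation}
The term $\Psi(z',\tilde z')$ is bounded by Lemma \ref{lem:smooth} and \eqref{eq:zbounds}, and so is $\Psi(z'',\tilde z'')$ with the factor $b^2\nu^{-1/2}$. For the mixed terms, \eqref{eq:split} gives
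\[
|\mathcal S^\nu z''|_1\lesssim(\nu^{-1/2}4^i+2^{-i})\,n_2\lesssim\nu^{-1/6}n_2\qquad\text{when }8^i\asymp\nu^{1/2}.
\]
For the factor $\nu^{1/3}$, let $\Psi_0(z,\tilde z)=\tilde z^T\mathcal L(\mathcal S^\nu-I)z$. Lemma \ref{lem:smooth} and the identity $\mathcal S^\nu-I=-\omega\sum_{j<\nu}\mathcal S^j\mathcal T$ show that, for arbitrary vectors,
\[
|\Psi_0(z,\tilde z)|\lesssim|z|_0|\tilde z|_1,\qquad|\Psi_0(z,z)|\lesssim\nu|z|_1^2 .
\]
Choose $m$ with $8^m\asymp\nu$, and telescope:
\[
\Psi_0(z'',z'')=\sum_{i<m}\Psi_0\big(z^{(i)}-z^{(i+1)},z^{(i)}+z^{(i+1)}\big)+\Psi_0(z^{(m)},z^{(m)}).
\]
By \eqref{eq:split}, this is $O((2^m+\nu4^{-m})n_2^2)=O(\nu^{1/3}n_2^2)$. Also $|z''^T\mathcal Lz''|=\|e\|^2\lesssim n_2^2$. Polarization completes the proof of \eqref{eq:Psi}, which extends to complex vectors.

Now let $\mathcal C\mathcal S^\nu z=\xi z$ with $\xi\ne0$ and $z\ne0$. Then $z$ is in the range of $\mathcal C$. Since $\mathcal L\mathcal C$ is symmetric,
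\[
\xi\,\tilde z^T\mathcal Lz=\Psi(z,\mathcal C\tilde z)\qquad\text{for every }\tilde z .
\]
We use two kinds of test vectors, together with \eqref{eq:C} and Lemma \ref{lem:fourier}(i).
\begin{itemize}
\item Unit vectors $\tilde z=(\tilde a,\tilde e,0)$ give $\sup|\tilde z^T\mathcal Lz|=n_1$. For them, $n_1(\mathcal C\tilde z)$ and $n_2(\mathcal C\tilde z)$ are $O(1)$.
\item Vectors $\tilde z=(0,0,R\tilde v/b)$ with $\|\tilde v\|=1$ give $\sup|\tilde z^T\mathcal Lz|=n_2$. For them, $n_1(\mathcal C\tilde z)\lesssim1$ and $n_2(\mathcal C\tilde z)=b^{-2}\|R\bs\bs^*R\tilde v\|\lesssim b^{-2}$.
\end{itemize}
Since $b^{-2}\vartheta\le\nu^{-1/2}$, the bound \eqref{eq:Psi} yields, componentwise,
\[
|\xi|\begin{pmatrix}n_1\\n_2\end{pmatrix}\lesssim
\begin{pmatrix}\nu^{-1/6}&\nu^{-1/6}+\vartheta\\ \nu^{-1/2}+b^{-2}\nu^{-1/6}&\nu^{-1/6}\end{pmatrix}
\begin{pmatrix}n_1\\n_2\end{pmatrix}.
\]
The product of the off-diagonal entries is $O(\nu^{-1/6})$, so this positive matrix has spectral radius $O(\nu^{-1/12})$. As $(n_1,n_2)\ne0$, the Perron--Frobenius theorem gives $|\xi|\lesssim\nu^{-1/12}$.
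\end{proof}

\section{Numerical illustration}\label{sec:values}

To indicate the size of the effect, we evaluate Theorem \ref{thm:scalar}(ii) for $\nu=1$, $\omega=\frac34$ and $\beta=10^{-2}$. The maximum defining $\Gamma$ is attained at $k=(1,1)$, and $\Gamma\approx0.2997$. Table \ref{tab:values} lists the leading term of $\rho_h$ on the grids used in \cite{He}. These numbers come from the formula. They are not measured convergence factors, and we have run no experiments.

\begin{table}[ht]
\caption{The leading term $\frac34\Gamma\sqrt{\eps(1-\eps)}/h$ for $\hat S^{-1}=(1-\eps)S^{-1}$.}\label{tab:values}
\centering
\begin{tabular}{lccc}
\hline
$h$&$\eps=10^{-1}$&$\eps=10^{-2}$&$\eps=10^{-3}$\\
\hline
$1/64$&4.3&1.4&0.45\\
$1/128$&8.6&2.9&0.91\\
$1/256$&17.3&5.7&1.8\\
$1/512$&34.5&11.4&3.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For stiffness-based BSR on the unit square, two-grid convergence does not improve monotonically with the accuracy of the inner solver. With the optimal parameters and $h^4\ll\beta\le1$, the tolerance that guarantees convergence for every linear inner solver has the sharp order $h^2/\sqrt\beta$. A fixed small tolerance can cause growth like $1/h$. Inner Galerkin $V$-cycles with bilinear interpolation avoid this growth because they barely act on smooth components, and with enough smoothing steps they give convergence that is uniform in $h$ and $\beta$.

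The number of steps required by Theorem \ref{thm:V} is not explicit, so the theorem does not establish the rates observed in \cite{He} for $\nu=1,2$. Outer $W$-cycles and Krylov inner solvers are also not covered.

\begin{thebibliography}{99}
\bibitem{BWY} R. E. Bank, B. D. Welfert, and H. Yserentant, \emph{A class of iterative methods for solving saddle point problems}, Numer. Math., 56 (1990), pp. 645--666.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BS} D. Braess and R. Sarazin, \emph{An efficient smoother for the Stokes problem}, Appl. Numer. Math., 23 (1997), pp. 3--19.
\bibitem{BLS} S. C. Brenner, S. Liu, and L.-Y. Sung, \emph{Multigrid methods for saddle point problems: Karush--Kuhn--Tucker systems}, arXiv:1811.12434, 2018.
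\bibitem{GH} C. Greif and Y. He, \emph{A closed-form multigrid smoothing factor for an additive Vanka-type smoother applied to the Poisson equation}, arXiv:2111.03190, 2021.
\bibitem{He} Y. He, \emph{A novel multigrid method for elliptic distributed control problems}, arXiv:2111.15088, 2021.
\bibitem{HeLiu} Y. He and J. Liu, \emph{Smoothing analysis of two robust multigrid methods for elliptic optimal control problems}, arXiv:2203.13066, 2022.
\bibitem{Hemker} P. W. Hemker, \emph{On the order of prolongations and restrictions in multigrid procedures}, J. Comput. Appl. Math., 32 (1990), pp. 423--429.
\bibitem{JRWZ} L. John, U. R\"ude, B. Wohlmuth, and W. Zulehner, \emph{On the analysis of block smoothers for saddle point problems}, arXiv:1612.01333, 2016.
\bibitem{RDW} T. Rees, H. S. Dollar, and A. J. Wathen, \emph{Optimal solvers for PDE-constrained optimization}, SIAM J. Sci. Comput., 32 (2010), pp. 271--298.
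\bibitem{RS} J. W. Ruge and K. St\"uben, \emph{Algebraic multigrid}, in Multigrid Methods, S. F. McCormick, ed., SIAM, 1987, pp. 73--130.
\bibitem{SSZ} J. Sch\"oberl, R. Simon, and W. Zulehner, \emph{A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal., 49 (2011), pp. 1482--1503.
\bibitem{SZ} J. Sch\"oberl and W. Zulehner, \emph{On Schwarz-type smoothers for saddle point problems}, Numer. Math., 95 (2003), pp. 377--399.
\bibitem{Z} W. Zulehner, \emph{A class of smoothers for saddle point problems}, Computing, 65 (2000), pp. 227--246.
\end{thebibliography}

\end{document}
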